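# THE COST OF SHORT-STEP INEXACT NEWTON METHODS AND THE DIMENSION OF QUASICIRCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations that a relaxed inexact Newton method with a fixed preconditioner $A$ needs to reach the region of quadratic convergence. The mapping $F$ is a diffeomorphism of $R^n$, $n\ge2$, with a local affine invariant Lipschitz constant $q$. The condition number of $AF'(x)$ is at most $K$, and the initial error is $d$. The methods take steps of length $O(1/q)$ and see $F$ only within such a distance of the iterates. For $n=2$, the optimal worst-case exponent of $qd$ for deterministically relaxed exact Newton methods equals the supremum of the Hausdorff dimensions of $K$-quasicircles. For any forcing bound below one, the optimal deterministic exponent tends to $n$ as $K\to\infty$. On the other hand, any positive forcing bound permits a randomized method with an expected count $O(qd)$.

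*AMS Mathematics Subject Classification (2020):* 65H10, 65Y20, 30C62

*Key words and phrases:* Inexact Newton methods, iteration complexity, randomization, quasiconformal mappings

## 1. Introduction

Let $F:R^n\to R^n$ have the Jacobian $\mathcal J$ and the zero $x^*$. Inexact Newton methods [5] for the system $F(x)=0$ allow a residual in the Newton equation, and they are made globally convergent by shortening the steps [6, 7]. Lužanin [11] studied the following class, in which $A$ is a fixed nonsingular matrix.

**Algorithm 1:** Start from $x^0$. For $k=0,1,\dots$

*Step 1:* Choose a forcing term $\eta_k$ and a vector $s^k$ with
$$\|A(\mathcal J(x^k)s^k+F(x^k))\|\le\eta_k\|AF(x^k)\|.\tag{1.1}$$

*Step 2:* Choose $t_k>0$ and put $x^{k+1}=x^k+t_ks^k$.

The analysis in [11] rests on the condition number $\kappa(x)$ of $A\mathcal J(x)$ and on the Lipschitz condition
$$\|\mathcal J(y)^{-1}\mathcal J(z)-I\|\le q\|y-z\|.\tag{1.2}$$
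It gives convergence without backtracking when $\eta_k\kappa(x^k)$ is uniformly below one, and the steps it admits are shorter than $3/q$. The resulting rate estimate is best for $\eta_k=0$. This leads to the remark in [11] that the Newton method is the fastest member of the class.

We ask whether this remains true when iterations are counted. Suppose that $\kappa(x)\le K$, which is the case in which [11] allows a constant forcing term, and let $d=\|x^0-x^*\|$. Steps of length $O(1/q)$ cannot reach the solution in fewer than about $qd$ iterations. *How many does the Newton method need, and can an inexact method do better?*

If $\mathcal J$ has the Lipschitz constant $L$ and $\|\mathcal J^{-1}\|\le\Gamma$, Polyak and Tremba [15] bound the number of relaxed steps by $2L\Gamma^2\|F(x^0)\|$. Potschka [16] obtains a count by following the Newton path, along which $F$ is a multiple of $F(x^0)$. These estimates involve the largest size of the inverse Jacobian over a region, which $K$ does not bound.

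A bound on $\kappa$ says that $AF$ is quasiconformal. The Newton path is then the quasiconformal image of a segment, and it may resemble a snowflake curve at all scales between $1/q$ and $d$. We prove three results for diffeomorphisms $F$ satisfying (1.2) locally, and for methods that take short steps and use only local information (Definition 1).

* In the plane, the optimal worst-case exponent of $qd$ for deterministic methods with $\eta_k=0$ is the supremum $D(K)$ of the dimensions of $K$-quasicircles. It exceeds one for every $K>1$.
* Deterministic use of forcing terms $\eta_k\le\eta<1$ cannot reduce this exponent below $D((1-\eta)K)$. In $R^n$ the exponent tends to $n$ as $K\to\infty$. It tends to $2$ if (1.2) is required for all $y,z$.
* For every $\eta>0$, one random vector suffices to reduce the expected count to $O(qd)$.

Several of the tools are classical. Random paths and volume estimates were used for polynomial equations in [17, 3]. The volume inequality in Theorem 4 goes back to Morrey [12]. The iteration of a mapping inside small balls follows Gehring and Väisälä [8]. Lemma 3 is a smooth form of Astala's fractal approximation of quasicircles (see [10, §1.2]). The lower bound uses a resisting oracle [13] and an average of Beurling–Ahlfors type [4].

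Section 2 contains the proofs and ends with the main theorem. Section 3 discusses its consequences and its limits.

## 2. Iteration counts for a class of inexact Newton methods

**Preliminaries.** Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean or the spectral norm. (The Frobenius norm is used in [11].) We write $\operatorname{cond}X=\|X\|\|X^{-1}\|$ and $\kappa(x)=\operatorname{cond}(A\mathcal J(x))$. The open unit ball is $B$, and $e$ is the first coordinate vector. "Smooth" means $C^\infty$. The positive constants $c,C$ may change from line to line. We assume:

**A1:** $F$ is a $C^1$ diffeomorphism of $R^n$ onto itself.

**A2:** $\kappa(x)\le K$ for all $x$.

**A3:** (1.2) holds whenever $q\|y-z\|\le1$.

The stronger assumption that (1.2) holds for all $y,z$ is denoted by **A3′**. We use the following quantities:

**Q1:** $d=\|x^0-x^*\|$.

**Q2:** $N$ is the least $k$ with $q\|x^k-x^*\|\le1$.

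**Q3:** $v$ is the radius of a ball with the same volume as $\{x:\|AF(x)\|\le2\|AF(x^0)\|\}$.

**Q4:** $S(b)\ge1$ is defined by $(S-1)^2/S=b^2$. It is the condition number of a shear $I+pe^T$ with $p\perp e$ and $\|p\|=b$.

**Definition 1.** *Let $0\le\eta<1$. A deterministic **short-step method** with forcing bound $\eta$ is a realization of Algorithm 1 such that, for some constant $\Lambda$,*

* *$\eta_k\le\eta$ and $q\|x^{k+1}-x^k\|\le\Lambda$;*
* *$s^k$ and $t_k$ are determined by $A,q,K,x^0$ and the restriction of $F$ to the closed balls of radius $\Lambda/q$ about $x^0,\dots,x^k$.*

*A randomized short-step method may also use random numbers.*

*The exponent $\gamma_n(K,\eta)$ is the infimum of all $\gamma$ for which some deterministic short-step method satisfies $N\le C(qd)^\gamma$, with one constant $C$, on all problems obeying A1–A3. The exponent $\gamma_n'(K,\eta)$ is defined in the same way with A3′.*

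In the upper bounds we replace $F(x)$ by $AF(x/q)$, so that $A=I$ and $q=1$. The examples for the lower bounds also have $A=I$ and $q=1$. Put
$$G=F^{-1},\qquad \sigma(x)=1/\|\mathcal J(x)^{-1}\|,\qquad \sigma_k=\sigma(x^k),\qquad F_k=F(x^k).$$
Then $\|\mathcal J(x)\|\le K\sigma(x)$.

**Lemma 1.** *Assume A1 and A3 with $q=1$. For $\|h\|\le1$,*
$$\|\mathcal J(x)^{-1}(F(x+h)-F(x))-h\|\le\tfrac12\|h\|^2,\qquad \tfrac12\sigma(x)\le\sigma(x+h)\le2\sigma(x).\tag{2.1}$$
*Moreover, $\|\mathcal J(x)^{-1}(y-F(x))\|<\frac12$ implies $\|G(y)-x\|<1$.*

*Proof.* The first inequality follows by integrating (1.2). The bounds on $\sigma$ follow from $\|\mathcal J(y)^{-1}\mathcal J(z)\|\le2$ for $\|y-z\|\le1$. The points $y$ in the last statement form an ellipsoid about $F(x)$. By the first inequality it does not meet the boundary of $F(x+B)$, so it lies in $F(x+B)$. □

Taking $h=x^*-x$ in (2.1) shows that full Newton steps converge quadratically from $x^N$. Thus $N$ measures the global phase.

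We identify $R^2$ with the complex plane. An orientation preserving $C^1$ diffeomorphism $f$ of the plane is $K$-quasiconformal ($K$-qc) exactly when $\operatorname{cond}f'\le K$. A planar mapping is *normalized* if it fixes $0$ and $1$. We need the following standard facts.

**Theorem 1.** [1, 2] *(a) Let $f$ be a $K$-qc mapping of the plane, or a $C^1$ diffeomorphism of $R^n$ with $\operatorname{cond}f'\le K$. Then $\|x-y\|\le\tau\|x-z\|$ implies*
$$\|f(x)-f(y)\|\le C\max(\tau^p,\tau^{1/p})\|f(x)-f(z)\|,$$
*and the same holds for $f^{-1}$. Here $C$ and $p$ depend only on $n$ and $K$, and $p=K$ for $n=2$.*

*(b) The normalized $K$-qc mappings are compact under locally uniform convergence. A nonconstant locally uniform limit of $K$-qc mappings of the plane is $K$-qc.*

*(c) Every measurable function bounded by $(K-1)/(K+1)$ is the Beltrami coefficient $f_{\bar z}/f_z$ of a unique normalized $K$-qc mapping. A smooth coefficient gives a smooth diffeomorphism. Convergence of such coefficients almost everywhere gives locally uniform convergence of the mappings. If $f$ and $g$ have the same coefficient on an open set $\Omega$, then $f\circ g^{-1}$ is holomorphic on $g(\Omega)$.*

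*(d) A planar mapping is $K_1K_2$-qc if and only if it is the composition of a $K_1$-qc and a $K_2$-qc mapping.*

Let $D(K)$ be the supremum of the Hausdorff dimensions of $f(R)$ over all $K$-qc mappings $f$ of the plane. Put $D(K)=1$ for $K<1$. By (d) and the Hölder estimate in (a),
$$D(K_1)\le D(K_1K_2)\le K_2D(K_1)\qquad(K_1,K_2\ge1).$$
Hence $D$ is nondecreasing and continuous.

**Theorem 2.** [18, 10] *Let $\mu=(K-1)/(K+1)$. Then $D(K)\le1+\mu^2$. As $K\downarrow1$, we have $D(K)=1+\Sigma^2\mu^2+o(\mu^2)$ with a constant $0.879<\Sigma^2<1$. In particular, $D(K)>1$ for every $K>1$.*

### 2.1 Self-similar mappings

**Definition 2.** *A **$(K,\gamma)$-pattern** consists of a smooth diffeomorphism $g$ of $R^n$ and $M\ge2$ disjoint closed balls $B_i\subset B$, with centres on the line $Re$ and radii $r_i$, such that*

* *$\operatorname{cond}g'\le K$, and $g$ is the identity outside a compact subset of $B$;*
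* *$g$ maps each $B_i$ by a similarity onto a ball of the same radius $\rho$, where $M\rho^\gamma\ge1$.*

*The pattern is **balanced** if $\max(\rho,r_1,\dots,r_M)/\min(\rho,r_1,\dots,r_M)\le1/\rho$.*

Let $\phi_i$ be the dilation and translation that takes $\bar B$ onto $B_i$. Let $\psi_i$ be the similarity that agrees with $g\circ\phi_i$ on $B$. Starting from the identity $G_0$, define
$$G_{m+1}=\psi_i\circ G_m\circ\phi_i^{-1}\ \text{ on }B_i,\qquad G_{m+1}=g\ \text{ elsewhere}.$$
By induction, $G_m$ is a smooth diffeomorphism which is the identity outside a compact subset of $B$.

For a word $\omega=(i_1,\dots,i_j)$, write $\phi_\omega=\phi_{i_1}\circ\dots\circ\phi_{i_j}$, and define $\psi_\omega$ similarly. For $m\ge1$, let $\omega(x)$ be the longest word of length at most $m-1$ with $x\in\psi_\omega(B)$. If there is none, take the empty word. Then
$$G_m^{-1}=\phi_{\omega(x)}\circ g^{-1}\circ\psi_{\omega(x)}^{-1}\quad\text{near }x.\tag{2.2}$$
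In particular, $\operatorname{cond}G_m'\le K$. For each of the $M^m$ words of length $m$, the mapping $G_m$ takes $\phi_\omega(B)$ by a similarity onto a ball of radius $\rho^m$.

Since $\|G_{m+1}-G_m\|\le2\rho^m$ everywhere, in the plane $G_m$ converges to a $K$-qc mapping. The image of the real line under this limit contains the self-similar set of the $\psi_i$, whose dimension is $\log M/\log(1/\rho)$ [9]. Consequently,
$$\text{a planar }(K,\gamma)\text{-pattern can exist only if }\gamma\le D(K).\tag{2.3}$$
The next two lemmas give an approximate converse.

**Lemma 2.** *For $K'>K\ge1$ there is $\theta\in(0,1)$ with the following property. Let $f$ be a $K$-qc mapping of the plane which is a smooth diffeomorphism off $0$. Then there is a smooth $K'$-qc diffeomorphism which equals $f$ outside a compact subset of $B$ and has the form $f(0)+az$ for $|z|\le\theta$.*

*Proof.* Otherwise, for each $j\ge2$ some normalized $f_j$ violates the assertion with $\theta=j^{-2}$. Fix a smooth function $\xi:[0,\infty)\to[0,1]$ which is $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Multiply the Beltrami coefficient of $f_j$ by $\xi(j|z|)$, and let $g_j$ be the corresponding normalized mapping. It is a smooth $K$-qc diffeomorphism, holomorphic for $|z|<1/j$.

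The normalized $K^2$-qc mappings $h_j=f_j\circ g_j^{-1}$ are holomorphic outside sets that shrink to $0$. Every limit point is therefore a normalized conformal mapping of the plane, that is, the identity. Thus $h_j$ tends to the identity, and away from $0$ the derivatives converge as well.

By Theorem 1(a), there is $r>0$ such that $g_j(B)\supset3rB$ for all $j$. Put
$$\tilde h_j(z)=z+\xi(|z|/r)(h_j(z)-z).$$
For large $j$, the mapping $\tilde h_j\circ g_j$ is a smooth local diffeomorphism with condition number at most $K(1+o(1))$. It equals $f_j$ outside a compact subset of $B$, and it equals $g_j$ for $|z|\le1/j$.

The function $l_j(z)=j^2g_j(z/j^2)/g_j'(0)$ is univalent for $|z|<j$. By the Koebe distortion theorem, it tends to $z$ in $C^1$ on compact sets. Replace it by $z+\xi(|z|)(l_j(z)-z)$. This changes $g_j$ only for $|z|\le2j^{-2}$, where the condition number becomes $1+o(1)$, and makes it linear for $|z|\le j^{-2}$.

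The two modifications give a proper local diffeomorphism of the plane, hence a diffeomorphism. For large $j$ it contradicts the choice of $f_j$. □

Let $\nu(K,\delta)$ be the largest number of points with mutual distances greater than $\delta$ on an arc $f([0,1])$, where $f$ ranges over the normalized $K$-qc mappings. It is finite by Theorem 1(a).

**Lemma 3.** *Let $K\ge1$.*

*(a) If $0<\gamma<D(K)$ and $K'>K$, there is a planar $(K',\gamma)$-pattern. It can be chosen balanced if $K<2$.*

*(b) If $\gamma>D(K)$, then $\nu(K,\delta)\le C\delta^{-\gamma}$ for $0<\delta\le1$.*

*Proof.* We first construct the pattern under the hypothesis
$$\nu(K,\delta)\ge\delta^{-\gamma_1}\ \text{ for some }\gamma_1>\gamma\text{ and arbitrarily small }\delta.\tag{2.4}$$
The constants in the construction depend only on $K$ and $K'$.

Take such a small $\delta$, with a mapping $f$ and points $c_i\in[0,1]$ that realize $\nu(K,\delta)$. By mollifying the Beltrami coefficient, we may assume that $f$ is a smooth diffeomorphism. Let $\Delta_i$ be the largest closed disc about $c_i$ on which $|f-f(c_i)|\le\delta/3$. These discs are disjoint. By Theorem 1(a), their radii lie between $c\delta^K$ and $C\delta^{1/K}$, so they are contained in $2B$. We retain
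$$M\ge c\,\delta^{-\gamma_1}/\log(1/\delta)$$
of them whose radii differ by a factor of at most two.

Apply Lemma 2, suitably rescaled, in each $\Delta_i$. Apply it also to $1/f(2/z)$, which modifies $f$ in $|z|>2$. Each modification preserves the image of the region where it is made, and these regions are disjoint. We obtain a smooth $K'$-qc diffeomorphism $\tilde f$. It is a similarity on each concentric disc $\theta\Delta_i$, and $\tilde f(z)=az$ for $|z|\ge2/\theta$.

Since $\tilde f=f$ on $|z|=2$ and on each $\partial\Delta_i$, Theorem 1(a) gives $c\le|a|\le C$. It also shows that the radius of $\tilde f(\theta\Delta_i)$ lies between $c\delta$ and $C\delta$. Put
$$g(z)=\frac{\theta}{4a}\,\tilde f(4z/\theta).$$
Shrink the rescaled discs $\theta\Delta_i$ concentrically, by bounded factors, until their images under $g$ have a common radius $\rho=c\delta$. For small $\delta$ we have $M\rho^\gamma\ge1$, so this is a pattern. The ratio in Definition 2 is at most $C\delta^{1-K}$. For $K<2$ and small $\delta$, this is less than $1/\rho$.

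If $\gamma<D(K)$, some normalized arc $f([0,1])$ has Hausdorff dimension greater than $\gamma$. This implies (2.4) and proves (a). If (b) failed, (2.4) would hold with every smaller positive exponent in place of $\gamma$. Then (2.3) would give $D(K')\ge\gamma$ for all $K'>K$, contrary to the continuity of $D$. □

### 2.2 Upper bounds

We begin with the exact Newton method.

**Theorem 3.** *Assume A1–A3. Let $\eta_k=0$ and $t_k=\min(1,\lambda/(q\|s^k\|))$, where $0<\lambda\le1/(4K)$. Then*

*(i) $N\le C(qd)^n$, and $N\le C(qd)^2$ under A3′;*

*(ii) if $n=2$ and $\gamma>D(K)$, then $N\le C(qd)^\gamma$, provided that $\lambda\le\lambda_0(K,\gamma)$.*

*The constants depend only on $n,K,\lambda,\gamma$.*

*Proof.* Let $A=I$, $q=1$ and $d>1$. For $k<N$, Lemma 1 gives $\|s^k\|\ge1/2$. Hence $t_k\le1/2$ and $t_k\|s^k\|=\lambda$. Put $y(t)=F(x^k+ts^k)$ for $0\le t\le t_k$. By A2, A3 and integration,
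$$\|y'(t)+F_k\|\le K\lambda\|F_k\|,\qquad\|y(t)-(1-t)F_k\|\le tK\lambda\|F_k\|.\tag{2.5}$$
Therefore
$$\|F_{k+1}\|\le(1-t_k/2)\|F_k\|\le\|F_k\|-\lambda\sigma_k/2.\tag{2.6}$$
If $\|x^j-x^k\|\le1$, then (2.1) gives $\|F_j-F_k\|\le2K\sigma_k\|x^j-x^k\|$. Together with (2.6), this yields
$$\|x^j-x^k\|\ge\lambda/(4K)\qquad(k<j\le N).\tag{2.7}$$

Since $\|F_k\|\le\|F_0\|$, Theorem 1(a) gives $\|x^k-x^*\|\le Cd$. Comparing volumes and using (2.7), we obtain $N\le Cd^n$.

Under A3′, we have $\|\mathcal J(z)\|\le Cd\sigma_k$ for all $z$ on the segment from $x^*$ to $x^0$. Thus $\|F_0\|\le Cd^2\sigma_k$, and (2.6) gives $N\le Cd^2$.

Let $n=2$. After a reflection we may assume that $F$ preserves orientation. By (2.5), the angle between $-y'(t)$ and $y(t)$ is at most $2\arcsin(K\lambda)<\pi/2$. So $F$ maps the polygon $x^0,\dots,x^N$ onto a polar graph $r\mapsto r\exp(i\vartheta(\log r))$, where $\vartheta$ has Lipschitz constant $b=\tan(2\arcsin(K\lambda))$.

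Extend $\vartheta$ by constants, and put $T(z)=z\exp(i\vartheta(\log|z|))$. In polar frames $T'$ is a shear of slope at most $b$, so $T$ is $S(b)$-qc. The $KS(b)$-qc mapping $G\circ T$ takes $[0,\|F_0\|]$ onto an arc from $x^*$ to $x^0$ which contains $x^0,\dots,x^N$. By (2.7),
$$N\le\nu\big(KS(b),\,\lambda/(5Kd)\big).$$
For small $\lambda$ we have $D(KS(b))<\gamma$, and Lemma 3(b) applies. □

The next method uses the freedom in (1.1) to follow a random curve instead of the Newton path.

**Algorithm 2:** Given $0<\eta<1$ and $x^0\ne x^*$, put $\varepsilon=\eta/5$, $\lambda=\varepsilon/(2K)$ and $\tau_0=1$. Draw $u$ uniformly from $B$, and define
$$y(\tau)=\tau AF(x^0)+\varepsilon\tau(1-\tau)\|AF(x^0)\|\,u.$$
For $k=0,1,\dots$

*Step 1:* Put
$$\tau_{k+1}=\max\Big(0,\ \tau_k-\frac{\lambda}{q\,\|(A\mathcal J(x^k))^{-1}\|\,\|AF(x^0)\|}\Big).$$
Let $t_k=1-\tau_{k+1}/\tau_k$ if $\tau_{k+1}>0$, and $t_k=1$ otherwise.

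*Step 2:* Solve $t_kA\mathcal J(x^k)s^k=y(\tau_{k+1})-AF(x^k)$, and put $x^{k+1}=x^k+t_ks^k$.

**Theorem 4.** *Assume A1–A3. Algorithm 2 is a randomized short-step method with forcing bound $\eta$. For every $u$, it satisfies*
$$\|AF(x^{k+1})\|\le(1-t_k/6)\|AF(x^k)\|,$$
*it eventually takes full Newton steps, and it converges to $x^*$. Furthermore,*
$$\big(\mathbb E\,N^n\big)^{1/n}\le200K^3\eta^{-2}\,qv\le C(n,K)\,\eta^{-2}\,qd.\tag{2.8}$$

*Proof.* We normalize so that $A=I$, $q=1$ and $\|F_0\|=1$. Put $z^k=F_k-y(\tau_k)$ and $h^k=t_ks^k$.

*Estimate of $z^k$.* We show by induction that $\|z^k\|\le\varepsilon\lambda\sigma_k$. This holds for $k=0$. If it holds for $k$, then $\|y'\|\le1+\varepsilon$ gives
$$\|y(\tau)-F_k\|\le(1+2\varepsilon)\lambda\sigma_k\le\tfrac75\lambda\sigma_k\qquad(\tau_{k+1}\le\tau\le\tau_k).\tag{2.9}$$
Hence $\|h^k\|\le7\lambda/5<1/2$, and (2.1) yields
$$\|z^{k+1}\|\le\tfrac12K\sigma_k\|h^k\|^2\le\tfrac12\varepsilon\lambda\sigma_k\le\varepsilon\lambda\sigma_{k+1}.\tag{2.10}$$

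*Forcing term and descent.* Suppose that $\tau_{k+1}>0$. Then $\lambda\sigma_k=t_k\tau_k$ and
$$t_k(\mathcal J(x^k)s^k+F_k)=\varepsilon t_k\tau_k\tau_{k+1}u-(1-t_k)z^k.$$
Thus $\|\mathcal J(x^k)s^k+F_k\|\le2\varepsilon\tau_k$, while $\|F_k\|\ge(1-2\varepsilon)\tau_k\ge3\tau_k/5$. This proves (1.1) with $\eta_k=\eta$. By (2.10),
$$\|F_{k+1}\|\le(1-t_k)\|F_k\|+\tfrac52\varepsilon t_k\tau_k\le(1-t_k/6)\|F_k\|.$$

If $\tau_{k+1}=0$, the step is a full Newton step, and $\|F_{k+1}\|\le\frac12K\|h^k\|\|F_k\|\le\varepsilon\|F_k\|$. In this case (2.9) and Lemma 1 also give $\|x^k-x^*\|<1$.

*Number of steps.* By (2.9) and Lemma 1, $\|G'(y(\tau))\|\ge1/(2\sigma_k)$ on $[\tau_{k+1},\tau_k]$. When $\tau_{k+1}>0$, this interval has length $\lambda\sigma_k$. Therefore
$$N\le\#\{k:\tau_{k+1}>0\}\le\frac2\lambda\int_0^1\|G'(y(\tau))\|\,d\tau<\infty.\tag{2.11}$$
This proves all assertions except (2.8).

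*Growth of volume.* Fix $\tau$, and let $V(r)$ be the volume of $G(\tau F_0+rB)$. By A2, the derivative $G'$ multiplies $(n-1)$-dimensional areas by at most $(K|\det G'|)^{1-1/n}$. The isoperimetric inequality and Hölder's inequality give
$$n|B|^{1/n}V(r)^{1-1/n}\le\int_{\partial(\tau F_0+rB)}(K|\det G'|)^{1-1/n}\le\big(KV'(r)\big)^{1-1/n}\big(n|B|r^{n-1}\big)^{1/n}.$$
Thus $nV(r)\le KrV'(r)$. Since $\tau F_0+B\subset2B$, it follows that
$$V(r)\le r^{n/K}V(1)\le r^{n/K}|B|v^n\qquad(0<r\le1).$$

*Expectation.* The point $y(\tau)$ is uniformly distributed in $\tau F_0+rB$, where $r=\varepsilon\tau(1-\tau)$. As $\|G'\|^n\le K^n|\det G'|$, we get
$$\big(\mathbb E\|G'(y(\tau))\|^n\big)^{1/n}\le Kv\,r^{1/K-1}\le\frac{Kv}{\varepsilon}\big(\tau^{1/K-1}+(1-\tau)^{1/K-1}\big).$$
The integral of the right-hand side over $[0,1]$ is $2K^2v/\varepsilon$. Minkowski's integral inequality and (2.11) now give the bound $8K^3v/\varepsilon^2=200K^3v/\eta^2$. Finally, Theorem 1(a) places $G(2B)$ in a ball of radius $C(n,K)d$ about $x^*$. Hence $v\le C(n,K)d$. □

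### 2.3 A lower bound

A long Newton path does not by itself give a lower bound, because the iterates may leave it. We therefore shear the mapping, while the method runs, so that the iterates remain close to a long curve.

**Theorem 5.** *Suppose that a $(K_0,\gamma)$-pattern exists in $R^n$ with $K_0<(1-\eta)K$. For every deterministic short-step method with forcing bound $\eta$, there are smooth problems satisfying A1–A3, with $qd$ arbitrarily large, for which*
$$N\ge c\,(qd)^\gamma.$$
*The constant $c$ depends only on the pattern, $K$, $\eta$ and $\Lambda$. If the pattern is balanced, the problems satisfy A3′.*

*Proof.* Let $\alpha=\arcsin\eta$. From Q4 we have $S(\tan\alpha)\le1/(1-\eta)$, so we can fix $b>\tan\alpha$ with $K_0S(b)<K$. Below, $m\ge1$ is arbitrary and $P\ge\max(\Lambda,2)$ is a sufficiently large number, chosen independently of $m$. The constants $C$ depend only on the pattern, $b$ and $\Lambda$.

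*The unsheared mapping.* Put
$$\ell=P^2\rho^{-m},\qquad H(x)=G_m^{-1}(x/\ell),\qquad w=|\det H'|^{1/n},\qquad W=w\circ H^{-1}.$$
By (2.2), $H$ is locally $g^{-1}$ composed with two similarities, and the inner one has ratio at most $P^{-2}$. Hence
$$\|H'\|\le Cw,\qquad\|H'^{-1}\|\le C/w,\qquad\|H''\|+\|w'\|+\|w''\|\le CP^{-2}w.\tag{2.12}$$
In particular, $W$ has Lipschitz constant $CP^{-2}$, and
$$w(z)\le2w(y)\quad\text{for }\|y-z\|\le P.\tag{2.13}$$
On each of the $M^m$ disjoint balls $\phi_\omega(B)$ with $\omega$ of length $m$, the function $W$ equals the radius of the ball divided by $P^2$. These balls have their centres on the first axis, so
$$\int_{-1}^1\frac{da}{W(ae)}\ge2P^2M^m.\tag{2.14}$$

If the pattern is balanced, then for all $y,z$ we also have
$$w(z)/w(y)\le C(1+P^{-2}\|y-z\|).\tag{2.15}$$
Indeed, $\ell w(x)$ is comparable to the product of $r_i/\rho$ over the letters of $\omega(x/\ell)$. Let $j$ be the length of the longest common initial part of $\omega(y/\ell)$ and $\omega(z/\ell)$. If both words have length at most $j+1$, the ratio in (2.15) is at most $C$. Otherwise, one of the points $y/\ell,z/\ell$ lies in a ball $\psi_\omega(B)$ of generation $j+2$, and the other lies outside its parent. Then $\|y-z\|\ge c\ell\rho^j$. Balance bounds the ratio by $C\rho^{j-m}$, and (2.15) follows.

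*A family of problems.* Fix a smooth probability density $\zeta$ supported in $[1,2]$. For a function $\chi:R\to e^\perp$ with Lipschitz constant $b$, put
$$U(a,h)=\int\chi(a-\tau h)\zeta(\tau)\,d\tau\qquad(h>0).$$
This function is smooth, with $\|U_a\|\le b$ and $\|U_h\|\le2b$. Letting one derivative fall on $\chi$ and the other on the kernel gives $\|U''\|\le C/h$. Define
$$F_\chi(x)=H(x)-Pe+U\big(H_1(x),Pw(x)\big),\tag{2.16}$$
where $H_1=e^TH$. By (2.12), uniformly in $\chi$,
$$F_\chi'=(I+U_ae^T+E)H',\qquad\|E\|\le C/P,\qquad\|F_\chi''\|\le Cw/P.\tag{2.17}$$

For large $P$, the condition number of $F_\chi'$ is at most $K_0(S(b)+C/P)\le K$, which is A2. Also $\|F_\chi'^{-1}\|\le C/w$. Since $w$ is positive and constant outside a ball, Hadamard's global inverse theorem [14] gives A1.

For $\|y-z\|\le P$, relations (2.13) and (2.17) bound the left-hand side of (1.2) by $C\|y-z\|/P$. Thus A3 holds with $q=1$. If the pattern is balanced and $\|y-z\|\ge P$, then (2.15) bounds it by $C(1+P^{-2}\|y-z\|)\le\|y-z\|$. In that case A3′ holds.

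Finally, if $\|z-x\|\le\Lambda$, then
$$H_1(z)-Pw(z)\le H_1(x)+Cw(x)-Pw(x)/2<H_1(x).$$
Consequently,
$$F_\chi\text{ on }x+\Lambda\bar B\text{ depends only on }\chi\text{ on }(-\infty,H_1(x)].\tag{2.18}$$

*Choice of $\chi$.* Start the method at $x^0=-\ell e$. Write $a_k=H_1(x^k)$ and $w_k=w(x^k)$. For $k=0,\dots,M^m$, we construct a function $\chi$ with Lipschitz constant $b$ such that the iterates for $F_\chi$ have the following properties:

1. $-1=a_0<\dots<a_k<1$, and $\chi$ is zero to the left of $a_0$ and constant to the right of $a_k$.
2. $F_\chi(x^j)=(a_j-P)e+\chi(a_j)$ for $j\le k$.
3. $\int_{-1}^{a_k}da/W(ae)\le C_0k$, where $C_0$ is independent of $P$ and $m$.

For $k=0$, take $\chi=0$. Suppose that these properties hold for some $k<M^m$. Let $x^{k+1}$ be the next iterate for the current $F_\chi$, and put $p=F_\chi'(x^k)(x^{k+1}-x^k)$.

Since $\|\chi(a_k)\|\le2b$, the angle between $-F_\chi(x^k)$ and $e$ is at most $C/P$. By (1.1), $p$ is nonzero and makes an angle of at most $\alpha$ with $-F_\chi(x^k)$. By (2.17),
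$$\|F_\chi(x^{k+1})-F_\chi(x^k)-p\|\le C\|p\|/P.$$
So the increment of $F_\chi$ is nonzero and makes an angle of at most $\alpha+C/P<\arctan b$ with $e$. Its first coordinate is $a_{k+1}-a_k$. Hence $a_{k+1}>a_k$, and its component in $e^\perp$ has length at most $b(a_{k+1}-a_k)$.

Redefine $\chi(a_{k+1})$ as the component of $F_\chi(x^{k+1})$ in $e^\perp$. Interpolate linearly on $[a_k,a_{k+1}]$, and continue by a constant. The Lipschitz constant remains at most $b$. By (2.18), the mapping does not change on the balls of radius $\Lambda$ about $x^0,\dots,x^k$. The method therefore produces the same points $x^0,\dots,x^{k+1}$, and property 2 holds for $k+1$.

By property 2 and (2.16),
$$\|H(x^k)-a_ke\|=\|\chi(a_k)-U(a_k,Pw_k)\|\le2bPw_k.$$
Also $a_{k+1}-a_k\le Cw_k$. The Lipschitz bound for $W$ now gives
$$W(ae)\ge w_k-Cw_k/P\ge w_k/2\qquad(a_k\le a\le a_{k+1}).$$
So the integral in property 3 increases by at most a constant $C_0$. We take $P$ with $2P^2>C_0$. Then (2.14) implies $a_{k+1}<1$, which completes the induction.

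*The count.* Use the final $\chi$, for which $\|U\|\le2b$. The mapping $H$ takes $\ell B$ onto $B$ and equals $x/\ell$ outside $\ell B$. By (2.16), the first coordinate of $x^*$ is $P\ell$, and
$$\ell\le d\le(P+1+2b)\ell.$$
For $k\le M^m$, the first coordinate of $x^k$ is less than $\ell$, so $\|x^k-x^*\|>1$. Thus
$$N>M^m\ge\rho^{-\gamma m}=(\ell/P^2)^\gamma\ge c\,d^\gamma.$$
Since $m$ is arbitrary, the theorem follows. □

### 2.4 Main Theorem

**Theorem 6.** *Let $K\ge1$ and $0\le\eta<1$. The following statements hold for short-step methods.*

*(i) In the plane,*
$$D((1-\eta)K)\le\gamma_2(K,\eta)\le D(K),$$
$$D\big(\min(2,(1-\eta)K)\big)\le\gamma_2'(K,\eta)\le D(K).$$
*In particular, $\gamma_2(K,0)=D(K)$ for all $K$, and $\gamma_2'(K,0)=D(K)$ for $K\le2$.*

*(ii) For every $n\ge2$, we have $\gamma_n(K,\eta)\le n$ and $\gamma_n'(K,\eta)\le2$. Moreover,*
$$\lim_{K\to\infty}\gamma_n(K,\eta)=n,\qquad\lim_{K\to\infty}\gamma_n'(K,\eta)=2.$$

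*(iii) If $\eta>0$, Algorithm 2 satisfies $\mathbb EN\le C(n,K)\eta^{-2}qd$ on every problem obeying A1–A3. Every short-step method, randomized or not, satisfies $N\ge(qd-1)/\Lambda$.*

*Proof.* Statement (iii) follows from Theorem 4 and the triangle inequality. It also shows that all the exponents are at least one. The upper bounds in (i) and (ii) follow from Theorem 3.

For the lower bounds in (i), we may assume that $(1-\eta)K>1$. Let $0<\gamma<D((1-\eta)K)$. By continuity, there are $1\le K_1<K_0<(1-\eta)K$ with $\gamma<D(K_1)$. Lemma 3(a) provides a $(K_0,\gamma)$-pattern, and Theorem 5 gives $\gamma_2(K,\eta)\ge\gamma$. If also $\gamma<D(2)$, we can choose $K_1<2$. The pattern is then balanced, and $\gamma_2'(K,\eta)\ge\gamma$.

For the limits in (ii), let $j=n$ or $j=2$, and let $0<\gamma<j$. Place $M$ disjoint closed balls of radius $r=1/(4M)$ along the first axis in $B$. Place another family of $M$ disjoint closed balls in $B$, of radius $\rho=cM^{-1/j}$, with centres on a $j$-dimensional grid. This is possible with a small constant $c=c(n)\le1/2$.

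There is a smooth diffeomorphism, compactly supported in $B$, which maps the first family onto the second by similarities. To obtain it, shrink the balls radially, translate them one at a time along paths that avoid the others, and expand them radially. The translations are realized by flows of compactly supported vector fields, and the paths exist because $n\ge2$.

The condition number of this diffeomorphism has some finite bound $K_0$. For large $M$ we have $M\rho^\gamma\ge1$, so we obtain a $(K_0,\gamma)$-pattern. For $j=2$ it is balanced, since $1\le\rho/r=4c\sqrt M\le1/\rho$. Theorem 5 applies for every $K>K_0/(1-\eta)$. □

**Example 1.** Let $n=2$ and $K=2$. By Theorems 2 and 6, the optimal exponent for the exact Newton method lies in $(1,10/9]$, under either A3 or A3′. For $0<\eta<1/2$, every deterministic short-step method has a worst-case exponent above one, whereas Algorithm 2 has a linear expected count. This class contains $F(x)=\sqrt{1+\|x\|^2}\,x$, for which the bound of [15] is of order $d^2$.

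## 3. Applications and summary

In [11], the matrix $A$ affects the admissible parameters through $\kappa$. Theorem 6 shows that the bound on $\kappa$ also governs the worst-case order of growth of the iteration count. For exact short-step Newton methods in the plane, Theorem 2 gives
$$\gamma_2(K,0)=1+(\Sigma^2+o(1))\Big(\frac{K-1}{K+1}\Big)^2\qquad(K\downarrow1).$$
Determining this exponent for all $K$ is the same problem as determining $D(K)$.

The exact Newton method with deterministic relaxation is therefore not the fastest short-step method in the worst case. A positive forcing term, however small, lowers the exponent to one when it is used at random. Algorithm 2 needs one linear system and one smallest singular value per step. Its first bound in (2.8) depends on the volume of a level set, and the constant does not depend on the dimension. By Markov's inequality,
$$\Pr\big(N>400K^3\eta^{-2}qv\big)\le2^{-n}.$$

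The lower bounds have two restrictions. They do not cover line searches that accept arbitrarily long steps. Nor do they cover rules supplied with further global information about $F$, such as the exact supremum over a level set used in [11]. Within the short-step class, we have not determined $\gamma_2(K,\eta)$ for $\eta>0$, or $\gamma_2'(K,0)$ for $K>2$.
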